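# The Optimal Linear Rate of Proximal Primal-Dual Methods with Unrestricted Stepsize Adjustment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a proximal primal-dual method can gain by changing its stepsizes without limit. We treat linearly constrained convex programs and monotone variational inequalities under two global conditions. One is an error bound, with condition number $K$. The other is Lipschitz dependence of the primal solution on the right-hand side and of the dual solution on the cost, with condition number $\kappa\le K$. A self-adaptive relaxed-PPA method that knows neither number reaches a small residual $\varepsilon$ in $O(\kappa\log(2K/\kappa)\log(1/\varepsilon))$ iterations, compared with $O(K\log(1/\varepsilon))$ for restarted methods. Suppose that the dimension is unrestricted, $\kappa$ exceeds an absolute constant, and $\varepsilon\le K^{-20}$. Then our bound is optimal among all randomized proximal methods for monotone problems, and optimal up to a factor $\log\kappa$ for convex programs. For monotone problems in this regime, we also find the exact order of the gain from parallel proximal steps and show that a cap on the number of stepsizes forces polynomial dependence on $K$.

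## 1. Introduction

Our subject is the convex program

$$\min\{\theta(x)\mid Ax=b\ (\text{or }Ax\ge b),\ x\in\mathcal X\},\tag{1}$$

with $\theta:\mathbb R^n\to\mathbb R$ convex, $\mathcal X$ closed and convex, and $A\in\mathbb R^{m\times n}$. Its optimality conditions involve the maximal monotone operator $f=\partial\theta+N_{\mathcal X}$, where $N$ denotes the normal cone. We also allow any other maximal monotone $f$, and then speak of a *monotone problem*. Two assumptions hold throughout.

**Assumption 1.** The set $\Omega^*$ of primal-dual solutions is nonempty.

**Assumption 2.** The proximal step $v\mapsto(f+tI)^{-1}v$ can be evaluated for every stepsize parameter $t>0$.

Primal-dual variants of the proximal point algorithm (PPA), such as [1, 2], have two stepsizes $r$ and $s$. Convergence restricts their product, while speed depends strongly on their ratio. Fu [1] adjusts the ratio by balancing residuals, but limits the number of adjustments to prevent divergence. The analysis in [3] requires summable changes. Large-scale solvers keep adjusting the ratio by heuristic rules [4, 5]. This leaves a basic question: what is the best rate that any stepsize strategy can deliver?

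The standard answer involves the error-bound condition number $K$. Restarted methods need $O(K\log(1/\varepsilon))$ iterations, which is optimal in terms of $K$ alone [6, 7]. For an affine problem, $K$ measures the whole inverse of the optimality system. We show that only the two off-diagonal blocks of this inverse have to be paid for linearly. Let $\kappa$ measure those blocks; Section 2 gives the nonlinear definition. For monotone problems of unrestricted dimension, with $\kappa$ above an absolute constant and $\varepsilon\le K^{-20}$, the optimal number of proximal steps is

$$\Theta\!\left(\kappa\,\log\frac{2K}{\kappa}\,\log\frac1\varepsilon\right).\tag{2}$$

The result has four parts. First, the upper bound is attained by a self-adaptive method that needs only a bound on $\|A\|$. Second, the lower bound covers all randomized methods, with arbitrary stepsizes and memory. Third, with $B$ simultaneous proximal steps per round, the middle factor becomes $1+B^{-1}\log(2K/\kappa)$, and this is again optimal. Finally, a method confined to $\nu$ distinct stepsizes pays at least a constant times $(K/\kappa)^{1/\nu}$ in place of that factor. So a fixed cap on adjustments rules out the optimal rate.

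The upper bounds apply to (1) unchanged. For convex programs, our lower bound falls short of (2) by at most a factor of order $\log\kappa$.

Section 2 defines the condition numbers and the computational model, and Section 3 discusses earlier work. Section 4 presents the method. Section 5 proves the upper and lower bounds. Applications follow in Section 6, and conclusions in Section 7.

## 2. Preliminaries

Unmarked norms are Euclidean or spectral. Let $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints. The problem is to solve $0\in F(u)$, where

$$u=\begin{pmatrix}x\\ \lambda\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^T\lambda\\ Ax-b+N_\Lambda(\lambda)\end{pmatrix}.$$

A *state* is a quadruple $z=(x,\lambda,p,q)$ with $(p,q)\in F(x,\lambda)$. Its residual is $\operatorname{res}(z)=\max\{\|p\|,\|q\|\}$. For (1), a state solves exactly the program with objective $\theta(x)-p^Tx$ and right-hand side $b+q$.

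**Assumption 3 (error bound).** Every state satisfies $\operatorname{dist}((x,\lambda),\Omega^*)\le h\operatorname{res}(z)$.

**Assumption 4 (cross-Lipschitz condition).** For any two states $(x,\lambda,p,q)$ and $(x',\lambda',p',q')$, there is a state $(\hat x,\hat\lambda,p,q')$ with

$$\|\hat x-x\|\le\chi\|q-q'\|,\qquad\|\hat\lambda-\lambda'\|\le\chi\|p-p'\|.$$

When $F^{-1}$ is single-valued and everywhere defined, Assumption 4 says that $x$ is $\chi$-Lipschitz in $q$ and $\lambda$ is $\chi$-Lipschitz in $p$. Standard-form linear programs satisfy it with $\chi$ depending only on $A$, by the Lipschitz theorem of [8] applied to the primal and the dual. Multiplying $\theta$ by a positive constant leaves $\chi$ unchanged, although it can make $h$ arbitrarily large.

Fix a positive number $\ell\ge\|A\|$. The condition numbers are any $\kappa,K$ with

$$1\le\kappa\le K\le\infty,\qquad\ell\chi\le\kappa<\infty,\qquad\ell h\le K.$$

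The value $K=\infty$ means that Assumption 3 is dropped.

The following example will be used for both the lower bounds and the applications.

**Lemma 5.** *Let $f(x_1,x_2)=(Px_1,Qx_2)$ for monotone matrices $P,Q$, with constraint $x_1+x_2=b$. Suppose that $S=(P+Q)^{-1}$ exists and $\|SQ\|,\|QS\|\le\gamma$. Then Assumptions 3 and 4 hold with*

$$\chi=2\gamma+1,\qquad h=2\chi+2\|S\|+\|Q-QSQ\|.$$

*Proof.* The equations $p_1=Px_1-\lambda$, $p_2=Qx_2-\lambda$ and $q=x_1+x_2-b$ are equivalent to

$$(P+Q)x_1-Qb=p_1-p_2+Qq,\qquad x_2=b+q-x_1,\qquad\lambda=Qx_2-p_2.\tag{3}$$

Thus $F^{-1}$ is affine. Its blocks $q\mapsto x$ and $p\mapsto\lambda$ have norm at most $2\gamma+1$. Its blocks $p\mapsto x$ and $q\mapsto\lambda$ have norms at most $2\|S\|$ and $\|Q-QSQ\|$. ∎

Let $\mathcal P(\kappa,K)$ consist of the monotone problems, in all dimensions, with $\|A\|\le1$, $\chi\le\kappa$, $h\le K$ and $\operatorname{dist}(0,\Omega^*)\le1$.

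A *proximal method of width $B$* knows $A,b,\Lambda,\kappa,K,\varepsilon$. It may use randomness and unlimited computation, but it learns about $f$ only through proximal steps. In each round it submits at most $B$ pairs $(v,t)$ and then receives the answers. It *solves* a class if, on each member, it returns with probability at least $1/2$ the pair $(x,\lambda)$ of a state with residual at most $\varepsilon$. We write $N_B(\kappa,K,\varepsilon)$ for the least number of rounds in which such a method solves $\mathcal P(\kappa,K)$.

## 3. Related Methods and Bounds

### 3.1. Restarted Primal-Dual Methods

Bounds linear in an error-bound constant are obtained by restarting averaged iterates [6] or Halpern iterates [7]. The geometric analysis of [9] also treats the effect of a fixed primal-dual weight.

For linear programming, Cole, Hertrich, Tao and Végh [10] obtain polynomial dependence on the dimension and on a condition number of $A$, with polylogarithmic dependence on the other data and the accuracy. This is the closest precedent for our upper bound. Their method fixes variables at their bounds and is specific to linear programs.

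### 3.2. Methods with Many Scales

For commuting positive definite matrices, the alternating direction implicit (ADI) method cycles through stepsizes and achieves logarithmic dependence on the condition number [11, 12]. Its optimal parameters come from Zolotarev's rational approximation problem; see [13]. Formula (2) extends this behavior to nonlinear, noncommuting operators.

Our method refines costs and right-hand sides separately, as does double scaling for network flows [14]. Its way of combining crude solves was suggested by the relay networks of Moore and Shannon [15].

### 3.3. Lower Bounds

The usual lower bounds for saddle point problems use chains in which each oracle call reveals one new direction [16, 17]. Such arguments do not distinguish between stepsizes.

We instead show that the stepsizes must spend time near every one of many scales. The tools are a discrete Bernstein–Walsh inequality for rational functions [18] and a random-rotation reduction of the kind used for block Krylov methods in [19].

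## 4. The Self-Adaptive Multiscale Relaxed-PPA Method

### 4.1. A Table of Relaxed-PPA Runs

For $rs=\ell^2$, put

$$M=\begin{pmatrix}rI&A^T\\0&sI\end{pmatrix},\qquad H=\begin{pmatrix}rI&0\\0&sI\end{pmatrix}.$$

The basic routine seeks a state with a prescribed residual vector. It combines the predictor of [1], the corrector of [1] with unit step, and Halpern's anchor [20].

> **Algorithm 1: Anchored relaxed-PPA.**
>
> *Input.* An anchor $u^0$, a target $(\bar p,\bar q)$ and tolerances $a,c>0$.
>
> *Step 1.* Set $r=\ell a/c$, $s=\ell c/a$, $v^1=u^0$ and $k=1$.
>
> *Step 2 (predictor).* With $v^k=(x,\lambda)$, compute
> $$\tilde x=(f+rI)^{-1}(rx+A^T\lambda+\bar p),\qquad\tilde\lambda=P_\Lambda\!\left[\lambda-\tfrac1s(A\tilde x-b-\bar q)\right].$$
> Set $\tilde u=(\tilde x,\tilde\lambda)$ and $e^k=(e_x,e_\lambda)=M(v^k-\tilde u)$.
>
> *Step 3.* If $\|e_x\|\le a/2$ and $\|e_\lambda\|\le c/2$, return $(\tilde x,\tilde\lambda,\bar p+e_x,\bar q+e_\lambda)$.
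>
> *Step 4 (corrector).* Set $v^{k+1}=\frac1{k+1}u^0+\frac k{k+1}(v^k-H^{-1}e^k)$. Increase $k$ and go to Step 2.

Here $P_\Lambda$ is the projection onto $\Lambda$. The optimality conditions of Step 2 read

$$(\bar p,\bar q)+e^k\in F(\tilde u),\tag{4}$$

so the output is a state. An iteration costs one proximal step and a bounded number of products with $A$ and $A^T$.

> **Algorithm 2: The table of size $k$.**
>
> *Input.* A point $(x^0,\lambda^0)$ and a number $\rho>0$.
>
> *Step 1.* Set $(x_{i,0},p_{i,0})=(x^0,0)$ and $(\lambda_{0,j},q_{0,j})=(\lambda^0,0)$.
>
> *Step 2.* For $1\le i,j\le k$, in order of increasing $i+j$, compute $z_{ij}=(x_{ij},\lambda_{ij},p_{ij},q_{ij})$ by Algorithm 1 with
> $$\text{anchor }(x_{i,j-1},\lambda_{i-1,j}),\qquad\text{target }(p_{i,j-1},q_{i-1,j}),$$
> and tolerances $a_{ij}=\rho\,2^{j-2i}$, $c_{ij}=\rho\,2^{i-2j}$.
>
> *Step 3.* Return $z_{kk}$.

**Remark 6.** Each cell takes $(x,p)$ from one neighbor and $(\lambda,q)$ from the other. Assumption 4 controls the distance from precisely this mixed anchor to a solution for the mixed target. The stepsizes satisfy $a^2/r=c^2/s$, which is the balancing principle of [1] applied to the tolerances.

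### 4.2. Adaptive Choice of the Table Size

We restart the table and find its size by trial.

> **Algorithm 3: Self-adaptive multiscale relaxed-PPA.**
>
> *Input.* A tolerance $\varepsilon$ and a state $z$ with residual $\delta_0\ge2\varepsilon$. Put $L_0=\log_2(\delta_0/\varepsilon)$.
>
> *Step 1.* List the pairs $(k,T)\in\{1,2,4,\dots\}^2$ with $k\le2L_0$ in nondecreasing order of $kT$. Take the first pair.
>
> *Step 2.* From the point of $z$, run a table of size $2k$ with $\rho=2^k\operatorname{res}(z)$. Allow each cell $T$ iterations.
>
> *Step 3.* If some cell does not finish, keep $z$ and take the next pair. Otherwise replace $z$ by the output and keep the pair.
>
> *Step 4.* Stop if $\operatorname{res}(z)\le\varepsilon$. Otherwise go to Step 2.

By (4), one predictor step from any point supplies an initial state.

## 5. Convergence and Complexity Analysis

### 5.1. Upper Bounds

We use the following theorem of Lieder [21]. Let $\mathcal T$ be nonexpansive on a Hilbert space, with fixed point $\hat u$. If $v^1=u^0$ and $v^{k+1}=\frac1{k+1}u^0+\frac k{k+1}\mathcal Tv^k$, then $\|v^k-\mathcal Tv^k\|\le2\|u^0-\hat u\|/k$.

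**Lemma 7.** *Suppose that $(\bar p,\bar q)\in F(\hat u)$, and that the anchor satisfies $\|x^0-\hat x\|\le\xi c$ and $\|\lambda^0-\hat\lambda\|\le\xi a$. Then Algorithm 1 stops within $4\sqrt2\,\ell\xi+1$ iterations.*

*Proof.* Regard $e$ as a function of $v$, and let $\Delta$ denote differences between two inputs. By (4) and monotonicity, $\langle\Delta e,\Delta v-M^{-1}\Delta e\rangle\ge0$. Since $rs\ge\|A\|^2$, this gives

$$\langle\Delta e,\Delta v\rangle\ge\|\Delta e\|_{H^{-1}}^2-\frac{\langle A\Delta e_x,\Delta e_\lambda\rangle}{rs}\ge\frac12\|\Delta e\|_{H^{-1}}^2.$$

Hence $\mathcal Tv=v-H^{-1}e(v)$ is nonexpansive in the $H$-norm. It fixes $\hat u$, and $\|u^0-\hat u\|_H^2\le2\ell ac\,\xi^2$. Lieder's theorem yields

$$\frac{ac}{\ell}\left(\frac{\|e_x\|^2}{a^2}+\frac{\|e_\lambda\|^2}{c^2}\right)=\|e^k\|_{H^{-1}}^2\le\frac{8\ell ac\,\xi^2}{k^2}.$$

The stopping test therefore holds once $k\ge4\sqrt2\,\ell\xi$. ∎

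**Lemma 8.** *Let Assumption 4 hold, and let $D=\operatorname{dist}((x^0,\lambda^0),\Omega^*)$. Every cell of Algorithm 2 stops within $26\kappa+12\ell D/\rho+1$ iterations, and $\operatorname{res}(z_{kk})\le2^{-k}\rho$.*

*Proof.* We use induction on $i+j$. Since $a_{i,j-1}=a_{ij}/2$ and $c_{i-1,j}=c_{ij}/2$, the stopping test shows that each finished cell satisfies

$$\|p_{ij}\|\le a_{ij},\qquad\|q_{ij}\|\le c_{ij}.\tag{5}$$

To bound the work in cell $(i,j)$, apply Assumption 4 to $z_{i,j-1}$ and $z_{i-1,j}$. If either has an index zero, use in its place the state $(x^*,\lambda^*,0,0)$, where $(x^*,\lambda^*)\in\Omega^*$ is nearest to $(x^0,\lambda^0)$. The resulting point $\hat u$ has exactly the target residual.

By (5), the $q$-components of the two states differ by at most $4c_{ij}+c_{ij}/2$. Their $p$-components differ by at most $a_{ij}/2+4a_{ij}$.

If $j=1$, the primal anchor has an additional error of at most $D$, and $c_{i1}\ge\rho/2$. The same holds for the dual anchor and $a_{1j}$ if $i=1$. Thus Lemma 7 applies with $\xi=\frac92\chi+2D/\rho$, which gives the iteration bound. The residual bound is (5) with $i=j=k$. ∎

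**Theorem 9.** *Let Assumptions 1–4 hold with $K<\infty$. Put $J=\log_2(2K/\kappa)$, and suppose that $\varepsilon\le\delta_0\kappa/(2K)$. Then Algorithm 3 stops after at most $6000\,\kappa J\log_2(\delta_0/\varepsilon)$ iterations in total.*

*Proof.* By Lemma 8, a successful attempt reduces the residual by a factor of at least $2^k$. If $k\ge J$, Assumption 3 gives

$$\ell D/\rho\le K2^{-k}\le\kappa/2,$$

so every cell stops within $33\kappa$ iterations.

Since $1\le J\le L_0$, the list contains a pair with $J\le k<2J$ and $33\kappa\le T<66\kappa$. This pair never fails. Hence every pair used has $kT\le W:=132\kappa J$.

An attempt costs at most $4k\cdot kT$ iterations, and each pair fails at most once. Summing over the powers of two $k\le2L_0$ and $kT\le W$, the failures cost at most $4\cdot4L_0\cdot2W$.

The values of $k$ in the successful attempts sum to at most $3L_0$: less than $L_0$ before the last attempt, and at most $2L_0$ in it. These attempts cost at most $12L_0W$. The total is at most $44L_0W$. ∎

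### 5.2. Two Tools for Lower Bounds

Consider a problem as in Lemma 5, with $P,Q$ acting on $\mathbb R^d$. Given finite sets $T_1,\dots,T_N$ of stepsizes, define $V_0=\operatorname{span}\{b\}$ and

$$V_k=V_{k-1}+\sum_{t\in T_k}\left[(P+tI)^{-1}V_{k-1}+(Q+tI)^{-1}V_{k-1}\right].$$

The *defect* of a vector $x$ is $\|(P+Q)x-Qb\|$. A *disguise* of the problem is a direct sum of copies of $(P,Q)$, with right-hand side $(b,0,\dots,0)$, written in an arbitrary orthonormal basis. Disguises preserve the bounds of Lemma 5 and the norm of the solution.

**Lemma 10.** *Suppose that, on every disguise, an $N$-round method of width $B$ returns with probability at least $1/2$ a point whose block $x_1$ has defect at most $\xi$. Then, for the stepsize sets of some run of the method, $V_N$ contains a vector of defect at most $2\xi$.*

*Proof.* Take $d'=20d(2NB+1)$ copies, and identify their sum with the space of $d\times d'$ matrices. The operators act from the left, and the right-hand side is $be_1^T$. Rotate this problem by a uniformly random orthogonal map $U$.

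We reveal $U$ gradually. Let $\mathcal W$ be the span of the right-hand side, the queries and the answers so far. Here each proximal step counts as two queries, one for each block. Given the history and the restriction of $U^T$ to $\mathcal W$, the rest of $U^T$ is a uniform isometry from $\mathcal W^\perp$ onto $(U^T\mathcal W)^\perp$. This remains true after revealing $U^Tv$ or $Uv$ for a vector $v$ determined by what is already known.

For a query $v$, the new direction in $U^Tv$ can therefore be generated by projecting a fresh standard Gaussian matrix $G_i$ onto $(U^T\mathcal W)^\perp$. Thus $U^Tv\in U^T\mathcal W+\mathbb RG_i$. In each round we process all queries before the answers, and we treat the output $x_1$ as a last query. At most $2NB+1$ independent Gaussian matrices are needed.

Their rows span a rotation-invariant random subspace of $\mathbb R^{d'}$ of dimension at most $d'/20$. The projection of $e_1$ onto it has expected squared length at most $1/20$. By Markov's inequality, the squared length is at most $3/4$ with probability above $0.9$. So some successful run admits a unit vector $\phi$ with $\phi_1\ge1/2$ and $G_i\phi=0$ for all $i$.

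The map $Y\mapsto(U^TY)\phi/\phi_1$ has norm at most $2$. It sends the right-hand side to $b$, annihilates every $UG_i$, and intertwines the disguised operators with $P$ and $Q$. By induction, it sends the queries of round $k$ into $V_{k-1}$ and the answers into $V_k$. The image of the output is the required vector. ∎

Next fix $\zeta_0$ in the open upper half-plane. For a polynomial $\psi$ that vanishes neither at $\zeta_0$ nor on $\mathbb R$, define

$$\Gamma(\psi)=\sum_{\psi(\zeta)=0,\ \operatorname{Im}\zeta>0}\ln\frac{|\zeta-\bar\zeta_0|}{|\zeta-\zeta_0|},$$

counting multiplicities. This quantity is additive over products.

**Lemma 11.** *For each integer $g\ge1$ there is a set $Z\subset\mathbb R$ of $g(g+1)$ points with the following property. If $R=\pi/\psi$, with $\psi$ as above and both polynomials of degree at most $g$, then*

$$\max_{\zeta\in Z}|R(\zeta)|\ge\frac{|R(\zeta_0)|\,e^{-\Gamma(\psi)}}{2g+2}.$$

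*Proof.* Substitute $w=(\zeta-\zeta_0)/(\zeta-\bar\zeta_0)$. Choose $g+1$ equally spaced points $\omega\ne1$ on the unit circle, and let $Z$ correspond to the solutions of $w^g=\omega$.

We may assume $R(\zeta_0)\ne0$ and write

$$R=R(\zeta_0)\frac{\prod_i(1-\alpha_iw)}{\prod_i(1-\beta_iw)}.$$

Each product has at most $g$ factors, and $\prod_i\max\{1,|\beta_i|\}=e^{\Gamma(\psi)}$.

Distinct points $\omega$ are at distance at least $4/(g+1)$. The inequality $|1-\alpha^g\omega|<1/(g+1)$ forces $|\alpha^g|>1/2$, so for each $\alpha$ it holds for at most one $\omega$. Hence some $\omega$ satisfies $|1-\alpha_i^g\omega|\ge1/(g+1)$ for all $i$.

Now use $\prod_{w^g=\omega}(1-\alpha w)=1-\alpha^g\omega$ and $|1-\beta^g\omega|\le2\max\{1,|\beta|\}^g$. They give

$$\prod_{w^g=\omega}|R|\ge|R(\zeta_0)|^g(2g+2)^{-g}e^{-g\Gamma(\psi)}.$$

Taking $g$th roots proves the claim. ∎

### 5.3. The Hard Problems

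From now on, $c$ and $C$ denote positive absolute constants, and $\kappa_0\ge120$ is a sufficiently large absolute constant. Assume $\kappa_0\le\kappa\le K$ and $\varepsilon\le\kappa^{-20}$. Put

$$L=\log_2\frac1\varepsilon,\qquad\eta=\frac{30}\kappa,\qquad j_0=\left\lfloor\min\left\{\log_2\frac K\kappa,\frac L{20}\right\}\right\rfloor,\qquad g=\lceil\varepsilon^{-1/8}\rceil.$$

We define three families of pairs $(P(\zeta),Q)$, with a real parameter $\zeta$ and a scale $\sigma>0$. They act on $\mathbb C$ or $\mathbb C^2$, regarded as real Euclidean spaces. Write $\tau=t/\sigma$.

*Family (a).*
$$P=\mathrm i\sigma(\zeta-1),\qquad Q=\sigma(\eta+\mathrm i),\qquad\zeta_0=\mathrm i\eta,\qquad\psi_t=\zeta-1-\mathrm i\tau.$$

*Family (b).*
$$P=\frac\sigma\eta\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2+\eta^2\end{pmatrix},\quad Q=\sigma\begin{pmatrix}1/\eta&0\\0&\eta\end{pmatrix},\quad\zeta_0=2\mathrm i\eta,\quad\psi_t=\zeta^2+(1+\eta\tau)(1+\eta/\tau).$$

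*Family (c).* Take $Q$ as in (b), and
$$P=\frac{\sigma}{\eta(1+\zeta^2)}\begin{pmatrix}1&\zeta\\ \zeta&\zeta^2\end{pmatrix},\qquad\zeta_0=\mathrm i\eta\sqrt{\frac2{1+\eta^2}},\qquad\psi_t=1+\zeta^2.$$

For real $\zeta$, all these operators are monotone. In (b) and (c) they are also symmetric, so they define convex quadratic programs. Direct calculation shows that in each family $P(\zeta_0)+Q$ is singular, and $\psi_t\,(P+tI)^{-1}$ has polynomial entries of degree at most two in $\zeta$.

Let $\bar\tau=\max\{\tau,1/\tau\}$. Since $\eta\le1/4$, family (a) satisfies

$$\Gamma(\psi_t)=\frac12\ln\left(1+\frac{4\eta\tau}{1+(\tau-\eta)^2}\right)\le\frac{3\eta}{\bar\tau}.\tag{6}$$

In (b) and (c), the upper root of $\psi_t$ is $\mathrm iv$ with $v\ge1$. Hence $\Gamma(\psi_t)\le\ln\frac{v+2\eta}{v-2\eta}\le8\eta/v$, and so

$$\Gamma(\psi_t)\le8\eta\min\{1,(\eta\bar\tau)^{-1/2}\}\ \text{ in (b)},\qquad\Gamma(\psi_t)\le8\eta\ \text{ in (c)}.\tag{7}$$

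For each family, form the direct sum over all $\sigma=2^j$ with integer $|j|\le j_0$ and all $\zeta$ in the set $Z$ of Lemma 11. Every block satisfies

$$\|S\|\le\frac1{\sigma\eta},\qquad\|SQ\|,\|QS\|\le\frac2\eta,\qquad\|Q-QSQ\|\le\frac{3\sigma}\eta.$$

In (a) this follows from $|P+Q|\ge\sigma\eta$. In (b) and (c) it follows from $0\preceq Q^{1/2}SQ^{1/2}\preceq I$. Lemma 5 therefore gives $\chi\le5/\eta$ and $h\le15\cdot2^{j_0}/\eta$.

Choose a complex unit vector $y$ with $y^T(P(\zeta_0)+Q)=0$. The least singular value of $Q$ is at least $\sigma\eta$, so some unit vector $b_0$ satisfies $|y^TQb_0|\ge\sigma\eta$. Both vectors can be chosen independently of $\sigma$. Give every block the right-hand side $\beta b_0$, where $\beta>0$ is chosen so that $\|b\|=1/(\kappa2^{j_0})$. The solution then has norm at most $h\|b\|\le1$.

After $f$, $A$ and $b$ are halved, this problem and all its disguises lie in $\mathcal P(\kappa,K)$. Halving only rescales stepsizes and residuals by two, so we continue with the unhalved data.

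For a run with stepsize sets $T_1,\dots,T_N$, define

$$\Psi_\sigma=\prod_{k=1}^N\prod_{t\in T_k}\psi_t\ \text{ in (a) and (b)},\qquad\Psi_\sigma=(1+\zeta^2)^{N+1}\ \text{ in (c)}.$$

The next lemma says that a successful method must pay for every scale.

**Lemma 12.** *Suppose that an $N$-round method of width $B$ solves all halved disguises of one of these problems. Assume $2NB+2\le g$ in (a) and (b), and $2N+2\le g$ in (c). Then some run satisfies $\Gamma(\Psi_\sigma)\ge L/5$ for all $2j_0+1$ scales $\sigma$.*

*Proof.* By (3), a successful output has defect at most $2(2+\|Q\|)\varepsilon$. Lemma 10 gives a run and a vector $x\in V_N$ with defect at most $C\kappa2^{j_0}\varepsilon$.

Fix $\sigma$. The coefficients in a linear combination are the same for all blocks. By induction on the rounds, the blocks of $x$ at scale $\sigma$ are therefore the values on $Z$ of a single rational function $x(\zeta)$.

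In (a) and (b), round $k$ multiplies the common denominator by $\prod_{t\in T_k}\psi_t$ and raises degrees by at most $2B$. In (c), all stepsizes share one denominator, so a round multiplies it by $1+\zeta^2$ and raises degrees by at most two. Consequently

$$R(\zeta)=y^T\left[(P(\zeta)+Q)x(\zeta)-\beta Qb_0\right]$$

has denominator $\Psi_\sigma$, and both its degrees are at most $g$.

The choice of $y$ gives $|R(\zeta_0)|\ge\beta\eta2^{-j_0}$. On $Z$, the value $|R|$ is at most the defect of $x$. Also $\beta=\|b\|/\sqrt{(2j_0+1)g(g+1)}$. Lemma 11 now yields

$$e^{\Gamma(\Psi_\sigma)}\ge\frac{c}{\varepsilon\,\kappa^3\,8^{j_0}g^2\sqrt{2j_0+1}}.$$

We have $\kappa^3\le\varepsilon^{-0.15}$, $8^{j_0}\le\varepsilon^{-0.15}$ and $g^2\le4\varepsilon^{-0.25}$. The right side is thus at least $c\,\varepsilon^{-0.45}/\sqrt L$. For large $\kappa_0$, this exceeds $\varepsilon^{-1/3}\ge e^{L/5}$. ∎

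### 5.4. The Optimal Complexity

**Theorem 13.** *Let $\kappa_0\le\kappa\le K\le\infty$, $0<\varepsilon\le\kappa^{-20}$ and $B\ge1$. Put $L=\log_2(1/\varepsilon)$ and $J=\min\{\log_2(2K/\kappa),L\}$. Then*

$$c\,\kappa L\left(1+\frac JB\right)\le N_B(\kappa,K,\varepsilon)\le C\,\kappa L\left(1+\frac JB\right).$$

*The upper bound is attained deterministically. The equality-constrained convex quadratic programs in $\mathcal P(\kappa,K)$ alone require at least $c\,\kappa L\,(1+J/(B\log\kappa))$ rounds.*

*Proof.* For the upper bound, take $\ell=1$. Cells with the same value of $i+j$ are independent. A table of size $k$ whose cells need $O(\kappa)$ iterations thus takes $O(\kappa k(1+k/B))$ rounds.

If $J=L$, run one table of size $\lceil L\rceil$ from the origin with $\rho=1$, and apply Lemma 8.

If $J<L$, first run a table of size one from the origin with $\rho=1$. Then restart as in Algorithm 3, with $k=\lceil J\rceil$ fixed and no iteration limit. Each cell of a restart needs at most $33\kappa$ iterations, and $\lceil L/k\rceil$ restarts suffice. This proves the upper bound.

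For the lower bounds, we establish

$$NB\ge c\kappa LJ\ \text{ for (a)},\qquad NB\ge\frac{c\kappa LJ}{\log\kappa}\ \text{ for (b)},\qquad N\ge c\kappa L\ \text{ for (c)}.\tag{8}$$

If the degree condition of Lemma 12 fails, the corresponding inequality is immediate, because $g\ge c\kappa L^2$. Otherwise take the run supplied by that lemma.

For a fixed $t$, sum (6) over all dyadic scales. The sum is at most $C\eta$. A run uses at most $NB$ stepsizes, counted with repetition, so in (a)

$$(2j_0+1)\frac L5\le\sum_\sigma\Gamma(\Psi_\sigma)\le C\eta NB.$$

Since $2j_0+1\ge J/20$, the first inequality in (8) follows.

In (b), the corresponding sum of (7) is at most $C\eta\log(1/\eta)$, which gives the second inequality. In (c), we have $L/5\le8\eta(N+1)$, which gives the third.

Families (a) and (c) together prove the general bound. Families (b) and (c) prove the bound for quadratic programs. ∎

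For $B=1$ and $\varepsilon\le K^{-20}$, Theorem 13 is (2). For $K=\infty$, it gives $\Theta(\kappa\log^2(1/\varepsilon))$ sequential steps. In that case no sequential method has a uniform linear rate, while a width of order $\log(1/\varepsilon)$ restores one.

**Theorem 14.** *Let $\kappa_0\le\kappa\le K<\infty$ and $0<\varepsilon\le K^{-20}$. Consider a method of width one that uses at most $\nu$ distinct stepsizes in each run, chosen adaptively. To solve $\mathcal P(\kappa,K)$, it needs at least*

$$c\,\kappa\,(K/\kappa)^{1/\nu}\log(1/\varepsilon)$$

*steps. To solve the convex quadratic programs in this class, it needs at least $c\sqrt\kappa\,(K/\kappa)^{1/(2\nu)}\log(1/\varepsilon)$ steps.*

*Proof.* Here $j_0=\lfloor\log_2(K/\kappa)\rfloor$. Since $g\ge cKL$, we may again assume the degree condition and take the run from Lemma 12.

For each stepsize $t$, at most $2j_0/\nu$ integers $j$ satisfy $|j-\log_2t|<j_0/\nu-1/2$. There are $2j_0+1$ scales. So at one of them, every stepsize of the run has

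$$\bar\tau\ge2^{j_0/\nu-1/2}\ge\tfrac14(K/\kappa)^{1/\nu}.$$

At this scale, combine $\Gamma(\Psi_\sigma)\ge L/5$ with (6) for the first claim, and with (7) for the second. ∎

With one stepsize, the cost is at least of order $K\log(1/\varepsilon)$, however well that stepsize is tuned.

## 6. Applications

We illustrate the gap between $\kappa$ and $K$ on the problem

$$\min\{\theta_1(x_1)+\theta_2(x_2)\mid x_1+x_2=b\},\qquad x_1,x_2\in\mathbb R^m.$$

Let both functions be twice continuously differentiable, scaled so that $\mu^{-1}I\preceq\nabla^2\theta_i\preceq\mu I$. Optimally tuned Douglas–Rachford splitting has the bound $O(\mu\log(1/\varepsilon))$ [22].

**Corollary 15.** *Let $1\le\gamma\le\mu$. Suppose that $\|Q(P+Q)^{-1}\|\le\gamma$ whenever $P$ and $Q$ are averages of Hessians of $\theta_1$ and $\theta_2$, respectively. For $\varepsilon\le\delta_0/(5\mu)$, Algorithm 3 with $\ell=\sqrt2$ needs*

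$$O\!\left(\gamma\log\frac{2\mu}\gamma\log\frac{\delta_0}\varepsilon\right)$$

*iterations.*

*Proof.* By strong convexity and surjectivity of $A$, each residual vector has exactly one state. The difference of two states satisfies (3), with $b=0$ and with $P,Q$ the mean Hessians along the connecting segments. The estimates of Lemma 5 give $\chi\le3\gamma$ and $h\le8\mu$. Apply Theorem 9 with $\kappa=5\gamma$ and $K=12\mu$. ∎

The value $\gamma=\mu$ is always admissible, since $Q^{1/2}(P+Q)^{-1}Q^{1/2}\preceq I$. So the order of the classical bound is never exceeded.

### 6.1. Alternating Directions without Commutativity

Commuting quadratics have $\gamma=1$, and we recover the ADI order. Now let $P=D_1^Ta_1D_1$ and $Q=D_2^Ta_2D_2$ be the two parts of the five-point Dirichlet operator on the unit square. Here $D_i$ are difference quotients with mesh width $\Delta$, and $a_i$ are fixed positive Lipschitz coefficients. These matrices generally do not commute. After a common rescaling, $\mu=O(1/\Delta)$.

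We claim that $\gamma$ is bounded independently of $\Delta$. In this subsection, constants may depend on $a_1,a_2$. Put $P_0=D_1^TD_1$ and $Q_0=D_2^TD_2$. These are commuting positive definite matrices, so $\langle P_0v,Q_0v\rangle\ge0$. With the coefficients sampled at the nodes,

$$\|(a_1a_2)^{-1/2}(a_1P_0+a_2Q_0)v\|^2\ge\|(a_2/a_1)^{1/2}Q_0v\|^2.$$

Lipschitz continuity gives $\|(P-a_1P_0)v\|\le C\|D_1v\|$ and $\|(Q-a_2Q_0)v\|\le C\|D_2v\|$. The energy estimate and Poincaré's inequality give $\|D_iv\|\le C\|(P+Q)v\|$. Together these imply $\|Qv\|\le C\|(P+Q)v\|$, as claimed.

For small $\varepsilon$, Algorithm 3 therefore needs $O(\log(1/\Delta)\log(\delta_0/\varepsilon))$ sweeps of tridiagonal solves. Fast alternating direction schemes for equations of this kind were obtained by specialized arguments in [23, 24]. Here the rate comes from a general method that is told nothing about the equation.

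### 6.2. Smooth Submodular Objectives

Suppose that both Hessians always have nonpositive off-diagonal entries and nonnegative row sums. This pattern holds for sums of convex functions of single coordinates, convex functions of coordinate differences, and log-sum-exp terms. It is preserved by averaging.

The matrix $P+Q$ then describes a grounded resistor network whose edges belong either to $P$ or to $Q$. Inject a unit current at node $j$. The $(i,j)$ entry of $Q(P+Q)^{-1}$ is the net current leaving node $i$ through $Q$-edges.

Current flows toward lower potential, so it is a convex combination of paths from $j$ to the ground. Each path contributes $-1$, $0$ or $1$ to that entry. Hence we may take $\gamma=\min\{m,\mu\}$. For these nonlinear problems and small $\varepsilon$, the iteration count is $O(m\log(2\mu)\log(\delta_0/\varepsilon))$.

## 7. Conclusions

Under the global error bound and the cross-Lipschitz condition, unrestricted stepsize adjustment reduces the cost of a digit of accuracy from order $K$ to order $\kappa\log(2K/\kappa)$. For monotone problems in the regime of Theorem 13, no proximal method does better. A fixed number of stepsizes cannot achieve this rate.

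Two questions remain open. One is whether the factor $\log\kappa$ can be removed from the lower bound for convex programs. The other concerns implementation: our analysis assumes exact arithmetic, the table uses widely different stepsizes, and we have not tested the method numerically.

## References

[1] X. Fu, "A general self-adaptive relaxed-PPA method for convex programming with linear constraints," *Abstract and Applied Analysis*, vol. 2013, Article ID 492305, 2013.

[2] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, pp. 120–145, 2011.

[3] T. Goldstein, M. Li, and X. Yuan, "Adaptive primal-dual splitting methods for statistical learning and image processing," *Advances in Neural Information Processing Systems*, vol. 28, 2015.

[4] D. Applegate, M. Díaz, O. Hinder, H. Lu, M. Lubin, B. O'Donoghue, and W. Schudy, "Practical large-scale linear programming using primal-dual hybrid gradient," *Advances in Neural Information Processing Systems*, vol. 34, 2021.

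[5] H. Lu, Z. Peng, and J. Yang, "cuPDQPx: a GPU-accelerated restarted Halpern PDHG for large-scale convex quadratic programming," arXiv:2610.38706, 2026.

[6] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Mathematical Programming*, vol. 201, pp. 133–184, 2023.

[7] H. Lu and J. Yang, "Restarted Halpern PDHG for linear programming," arXiv:2407.16144, 2024.

[8] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM Journal on Control and Optimization*, vol. 25, pp. 583–595, 1987.

[9] Z. Xiong and R. M. Freund, "Level-set geometry and the theoretical performance of PDHG for conic linear optimization," arXiv:2609.19097, 2026.

[10] R. Cole, C. Hertrich, Y. Tao, and L. A. Végh, "A first order method for linear programming parameterized by circuit imbalance," arXiv:2311.01959, 2023.

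[11] D. W. Peaceman and H. H. Rachford, "The numerical solution of parabolic and elliptic differential equations," *Journal of the Society for Industrial and Applied Mathematics*, vol. 3, pp. 28–41, 1955.

[12] E. L. Wachspress, *Iterative Solution of Elliptic Systems*, Prentice-Hall, 1966.

[13] B. Beckermann and A. Townsend, "Bounds on the singular values of matrices with displacement structure," *SIAM Review*, vol. 61, pp. 319–344, 2019.

[14] R. K. Ahuja, A. V. Goldberg, J. B. Orlin, and R. E. Tarjan, "Finding minimum-cost flows by double scaling," *Mathematical Programming*, vol. 53, pp. 243–266, 1992.

[15] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *Journal of the Franklin Institute*, vol. 262, 1956.

[16] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, vol. 185, pp. 1–35, 2021.

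[17] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the saddle point problems," arXiv:1912.07481, 2019.

[18] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, American Mathematical Society, 1935.

[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *IEEE Symposium on Foundations of Computer Science*, 2023.

[20] B. Halpern, "Fixed points of nonexpanding maps," *Bulletin of the American Mathematical Society*, vol. 73, pp. 957–961, 1967.

[21] F. Lieder, "On the convergence rate of the Halpern-iteration," *Optimization Letters*, vol. 15, pp. 405–418, 2021.

[22] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas-Rachford splitting and ADMM," *IEEE Transactions on Automatic Control*, vol. 62, pp. 532–544, 2017.

[23] J. E. Gunn, "The numerical solution of ∇·a∇u = f by a semi-explicit alternating-direction iterative technique," *Numerische Mathematik*, vol. 6, pp. 181–184, 1964.

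[24] O. B. Widlund, "On the rate of convergence of an alternating direction implicit method in a noncommutative case," *Mathematics of Computation*, vol. 20, pp. 500–515, 1966.
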